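\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\tens}[1]{\bm{\mathsf{#1}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\scenes}{\mathfrak{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle_F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
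\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Uniform Off-Grid Recovery on Arbitrary Aperture Pencils\\ via Hankel Completion: The Sharp Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the completion of limited-aperture Born data of $s$ planar point scatterers by nuclear-norm minimization on a general Hankel pencil $(A,B)$ with $N=|A+B|$. Li, Lu, and You showed that a fixed scene is recovered from $O(\Gamma_{A,B}K\log^2N)$ random samples. Here $K$ is the product of $s$, the source conditioning, and the pencil balance. The geometric factor $\Gamma_{A,B}$ can grow like a power of $N$, and it does so for discs.

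We remove $\Gamma_{A,B}$ for every pencil and at the same time make the guarantee uniform. One random set of $O(K\log(2K)L)$ samples recovers all scenes of complexity at most $K$, exactly without noise and stably with noise and clutter. For unrestricted off-grid locations, $L$ is at most logarithmic in the diameter of $A+B$. For polynomially many candidate locations, $L=O(\log N)$, so the earlier theorem is a special case. A family of pencils shows that the rate is sharp up to a numerical constant. For separated scatterers and a circular aperture, the sufficient sample count falls from at least $sN^{1/3}\log^2N$ for one scene to $s\log(2s)\log N$ for all scenes.
\end{abstract}

\noindent\textbf{Keywords.} Inverse scattering, limited aperture, Hankel completion, uniform recovery, spectral compressed sensing, sample compression

\smallskip
\noindent\textbf{MSC codes.} 15A83, 35R30, 60B20, 94A12

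\section{Introduction}\label{sec:intro}

In the Born regime, the far field of finitely many point scatterers in a plane is an exponential sum whose frequencies are the unknown positions. A limited aperture confines the data to a frequency region that may be curved or disconnected, and a sparse array records only part of that region. An array is usually built once and then used for many targets. It is therefore natural to ask how many receivers are needed for a single layout to recover every well-conditioned scene, and whether the shape of the aperture affects the answer.

Chen and Chi \cite{CC} proved that nuclear-norm minimization on a rectangular Hankel pencil recovers a fixed incoherent $s$-term signal from $O(s\log^4N)$ of its $N$ entries. Li, Lu, and You \cite{LLY} extended this analysis to arbitrary finite pencils $A,B\subset\Z^2$. Their main result \cite[Theorem~4.4]{LLY} gives exact completion of a fixed scene at sampling rate
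\begin{equation}\label{eq:LLY}
 p\ge \frac{C\,\Gamma_{A,B}\,\mu_1c_{A,B}s\,\log^2N}{N},
\end{equation}
with the parameters recalled in Section~\ref{sec:parameters}. They show that $\Gamma_{A,B}=O(\log^2N)$ for unions of boundedly many comparable rectangles. For a disc, however, $\Gamma_{A,B}$ is at least of order $N^{1/3}$ (Example~\ref{ex:pencils}). Both proofs construct a dual certificate and need the scene to be independent of the samples. The same independence is assumed in the recent optimal bounds for unstructured matrix completion \cite{Hariri,Yan}. The lifted restricted isometry property of \cite{WCXY} is uniform, but is established for Gaussian measurements.

For frequencies on a grid, uniform recovery follows from the restricted isometry property. After \cite{RV,HR}, Burstein, Iosevich, and Krause \cite{BIK} proved this property with $O(s\log(2s)\log(2\ee N/s))$ Fourier or Hadamard samples, which matches the Hadamard lower bound of \cite{BLLMR}. Liu \cite{Liu} proved a low-rank analogue for operator bases whose elements have small spectral norm. These results do not cover general pencils. A frequency with only one representation $\alpha+\beta$ gives a Hankel matrix of rank one that is invisible unless that frequency is sampled, and in some pencils every frequency is of this kind. We know of no earlier uniform guarantee for general pencils.

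This paper establishes the following results, in which $K$ is an upper bound for $\mu_1c_{A,B}s$.
\begin{enumerate}
\item[(i)] For every pencil, the rate $p\ge CK\log(2K)L/N$ gives exact completion of all scenes simultaneously (Theorem~\ref{thm:exact}). The factor $L$ is logarithmic, and $\Gamma_{A,B}$ does not appear. The convex program and the sampling law are those of \cite{LLY}, and the theorem implies the sufficiency of \eqref{eq:LLY}.
\item[(ii)] On the same event, completion is stable under bounded noise and clutter, both of which may depend on the sampling set (Theorem~\ref{thm:stable}).
\item[(iii)] As a bound for all pencils, the rate is sharp up to a constant. Moreover, $L$ cannot in general be replaced by a power of $\log N$ (Theorem~\ref{thm:sharp}).
\end{enumerate}

The proof uses no dual certificate. We build one deterministic rule that guesses which coefficients of a Hankel perturbation are large, and we encode each perturbation by the wrong guesses. Encoding by mistakes is classical in learning theory \cite{Littlestone,FW,Zhang}. Its multiscale use here, with one logarithmic budget for all scales, is close to the entropic descent and online compression of \cite{BIK,BIK2}, and we do not claim that device. We also borrow trace-exponential potentials from \cite{Tropp}, adaptive step sizes from \cite{DHS}, and the row--column norm from \cite{Chen}. The new ingredient is a mistake bound that holds for every pencil with no geometric or logarithmic loss (Lemma~\ref{lem:budget}). The lower bound transfers the second-moment argument of \cite{BLLMR} to planar pencils.

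\paragraph{Notation and organization}
We keep the notation of \cite{LLY} where possible. The spectral, Frobenius, and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$, and $\inner{\tens X}{\tens Y}=\tr(\tens X^*\tens Y)$. The largest Euclidean norm of a row or column of $\tens M$ is $\|\tens M\|_{\infty,2}$. Coordinate vectors are written $\vect e_v$. The letters $C$ and $c$ denote positive numerical constants that may change between occurrences.

Sections~\ref{sec:model} and~\ref{sec:hankel} recall the data and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

\section{Born data on a limited aperture}\label{sec:model}

Consider point scatterers at $\vect t_1,\dots,\vect t_s\in\R^2$, illuminated by one plane wave. The receiver directions are indexed by a transverse-frequency lattice with spacings $\Delta q_1,\Delta q_2>0$, and the aperture selects a finite set $S_{\rm ap}\subset\Z^2$ of indices. As derived in \cite[Sections~2--3]{LLY}, the first Born far field at $k\in S_{\rm ap}$ is
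\begin{equation}\label{eq:data}
 x_k=\sum_{j=1}^s\widetilde c_j\chi_{\vect t_j}(k),\qquad
 \chi_{\vect t}(k)=\exp[-\ii(k_1\Delta q_1t_1+k_2\Delta q_2t_2)],
\end{equation}
with amplitudes $\widetilde c_j\ne0$. The locations lie in a nonempty set $\calF\subset\R^2$, which may be the whole plane. Only \eqref{eq:data} is used below.

\section{Data recovery by Hankel completion}\label{sec:hankel}

A pencil is a pair of nonempty finite sets $A,B\subset\Z^2$, and it is aperture-admissible when $S=A+B$ lies in $S_{\rm ap}$. Put
\[
 N=|S|,\qquad n=\min\{|A|,|B|\},\qquad
 [\calH(\vect u)]_{\alpha,\beta}=u_{\alpha+\beta}\quad(\vect u\in\C^S,\ \alpha\in A,\ \beta\in B).
\]
The fiber of $k\in S$ is $F_k=\{(\alpha,\beta)\in A\times B:\alpha+\beta=k\}$, and $w(k)=|F_k|\le n$. The data \eqref{eq:data} satisfy
\begin{equation}\label{eq:factor}
 \calH(\vect x)=\tens V_A\operatorname{diag}(\widetilde c_j)\tens V_B^T,\qquad
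 [\tens V_A]_{\alpha,j}=\chi_{\vect t_j}(\alpha),\quad
 [\tens V_B]_{\beta,j}=\chi_{\vect t_j}(\beta).
\end{equation}
Let $\calP_\Omega$ be the restriction to the observed set $\Omega\subset S$. Given observations $\vect y$ and a noise level $\varepsilon\ge0$, the estimator is
\begin{equation}\label{eq:program}
 \min_{\vect u\in\C^S}\|\calH(\vect u)\|_*
 \quad\text{subject to}\quad\|\calP_\Omega(\vect u-\vect y)\|_2\le\varepsilon .
\end{equation}
We say that $\Omega$ \emph{recovers} $\vect x$ if $\vect x$ is the unique minimizer when $\vect y=\vect x$ and $\varepsilon=0$.

\section{Uniform recovery theory for general pencils}\label{sec:theory}

\subsection{Recovery parameters}\label{sec:parameters}

\begin{assumption}\label{ass:sampling}
We have $N\ge2$ and $\Omega=\{k\in S:\zeta_k=1\}$, with independent Bernoulli variables $\zeta_k$ of mean $p\in(0,1]$.
\end{assumption}

The three parameters in \eqref{eq:LLY} are
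\begin{gather*}
 \mu_1=\max\left\{\frac{|A|}{\lambda_{\min}(\tens V_A^*\tens V_A)},
 \frac{|B|}{\lambda_{\min}(\tens V_B^*\tens V_B)}\right\},\qquad c_{A,B}=\frac Nn,\\
 \Gamma_{A,B}=\max_{\|\tens M\|_{\infty,2}\le1}\ \sum_{k\in S}
 \Big|\frac1{w(k)}\sum_{(\alpha,\beta)\in F_k}M_{\alpha,\beta}\Big|^2 .
\end{gather*}
Each is at least $1$. Only the first two enter our bounds.

\begin{definition}
A \emph{scene in $\calF$} is a vector $\vect x\in\C^S$ of the form \eqref{eq:data}, with $s\ge1$ and all $\vect t_j\in\calF$, for which $\tens V_A$ and $\tens V_B$ have full column rank. For $K\ge1$, the class $\scenes(K,\calF)$ consists of the scenes in $\calF$ with $\mu_1c_{A,B}s\le K$.
\end{definition}

A uniform statement must also account for the size of $\calF$ as seen from $S$.

\begin{definition}
A nonempty finite set $\calN\subset\R^2$ is \emph{norming} for $\calF$ if
\begin{equation}\label{eq:norming}
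 \sup_{\vect t\in\calF}\Big|\sum_{k\in S}a_k\chi_{\vect t}(k)\Big|
 \le2\max_{\vect t\in\calN}\Big|\sum_{k\in S}a_k\chi_{\vect t}(k)\Big|
 \qquad\text{for all }\vect a\in\C^S .
\end{equation}
We fix such a set and write $L=\log(\ee N|\calN|)$.
\end{definition}

The set $\calN$ is used only in the analysis, and the scatterers need not lie on it.

\begin{proposition}\label{prop:norming}
A finite set $\calF$ is norming for itself. If $S$ has diameter $D$ in the maximum norm, then every $\calF\subset\R^2$ has a norming set with $169D^2$ points, and for this set $L\le C\log(2D)$.
\end{proposition}

Thus $L=O(\log N)$ for unrestricted locations whenever $D$ is polynomial in $N$. This includes every connected sum set.

\subsection{Uniform completion guarantees}

\begin{theorem}[Uniform exact completion]\label{thm:exact}
There is a numerical constant $C_1$ with the following property. Let $(A,B)$ be any pencil, let $K\ge1$, and let Assumption~\ref{ass:sampling} hold with
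\begin{equation}\label{eq:rate}
 p\ge\frac{C_1K\log(2K)\,L}{N}.
\end{equation}
Then, with probability at least $1-N^{-10}$, the set $\Omega$ recovers every $\vect x\in\scenes(K,\calF)$.
\end{theorem}

\begin{remark}[A single scene]
Given one scene, let $\calF=\calN$ be its set of locations and let $K=\mu_1c_{A,B}s$. Since $s\le N$, we have $L\le4\log N$. Hence
\[
 p\ge \frac{4C_1\,\mu_1c_{A,B}s\,\log(2\mu_1c_{A,B}s)\log N}{N}
\]
is sufficient for every pencil, whatever its diameter. Only the range $K\le N$ is relevant, and there $\log(2K)\le2\log N$. So Theorem~\ref{thm:exact} contains \cite[Theorem~4.4]{LLY}, with $\Gamma_{A,B}\log N$ replaced by $\log(2K)$.
\end{remark}

The stable version allows an arbitrary clutter term $\vect r$, for example the field of many weak scatterers. To state it, put
\[
 \kappa_{A,B}=\max\Big\{1,\ \max_{\alpha\in A}\sum_{\beta\in B}\frac1{w(\alpha+\beta)},\
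 \max_{\beta\in B}\sum_{\alpha\in A}\frac1{w(\alpha+\beta)}\Big\}.
\]
This number appears in one error bound and has no effect on the sampling rate.

\begin{theorem}[Uniform stable completion]\label{thm:stable}
Under the hypotheses of Theorem~\ref{thm:exact}, the following holds with probability at least $1-N^{-10}$. For all $\vect x=\vect x^0+\vect r$ with $\vect x^0\in\scenes(K,\calF)$ and $\vect r\in\C^S$, and all $\vect y$ with $\|\calP_\Omega(\vect y-\vect x)\|_2\le\varepsilon$, every minimizer $\widehat{\vect x}$ of \eqref{eq:program} satisfies
\begin{align}
 \Big(\sum_{k\in S}w(k)^2|\widehat x_k-x_k|^2\Big)^{1/2}
 &\le C\Big(\frac{n\varepsilon}{\sqrt p}+\sqrt{\frac NK}\,\|\calH(\vect r)\|_*\Big),\label{eq:stable1}\\
 \|\calH(\widehat{\vect x}-\vect x)\|_F
 &\le C\sqrt{\kappa_{A,B}}\Big(\sqrt{\frac{\mu_1sn}{p}}\,\varepsilon+\|\calH(\vect r)\|_*\Big).\label{eq:stable2}
\end{align}
Here $\mu_1$ and $s$ belong to $\vect x^0$.
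\end{theorem}

For a fixed scene and $\vect r=0$, \cite[Theorem~4.5]{LLY} bounds the spectral error by $Cp^{-1}\sqrt{sn\log N}\,\varepsilon$. The bound \eqref{eq:stable2} is of smaller order when $p\mu_1\kappa_{A,B}=o(\log N)$. If $A=B$ is a rectangle, then $\kappa_{A,B}\le\sum_kw(k)^{-1}\le4\log^2(\ee N)$. The MUSIC perturbation result \cite[Theorem~4.7]{LLY} is deterministic, so on our event it can be combined with \eqref{eq:stable2} for every scene that meets its hypotheses.

\subsection{Sharpness and pencil design}

\begin{theorem}[Sharpness]\label{thm:sharp}
There is a numerical constant $c_1>0$ and, for each integer $r\ge1$, a pencil with $N=16^r$ and a set $\calF$ of $\sqrt N$ locations, such that each of the following holds under Assumption~\ref{ass:sampling} with probability tending to one as $r\to\infty$.
\begin{enumerate}
\item[(i)] If $K=2N^{3/4}$, $\calN=\calF$, and $p\le c_1K\log(2K)L/N$, then $\Omega$ fails to recover some scene in $\scenes(K,\calF)$.
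\item[(ii)] If $p\le1/3$, then $\Omega$ fails to recover some scene in $\scenes(4\sqrt N,\R^2)$ with two scatterers.
\end{enumerate}
\end{theorem}

Part~(i) shows that neither logarithm in \eqref{eq:rate} can be lowered in a bound valid for all pencils. Part~(ii) shows that $L$ cannot be replaced by a power of $\log N$ for unrestricted locations and pencils of arbitrary diameter.

Among the pencils that fit a given aperture, condition \eqref{eq:rate} favors those with small $\mu_1c_{A,B}$. A decomposition into few rectangles is not needed.

\begin{example}\label{ex:pencils}
\emph{(i) Unions of rectangles.} For boundedly many comparable rectangles, \cite[Corollary~4.10]{LLY} uses $O(K\log^4N)$ samples for one scene. If the diameter is polynomial in $N$, Theorem~\ref{thm:exact} uses $O(K\log(2K)\log N)$ samples for all scenes.

\emph{(ii) Circular aperture.} Let $A=B=\{k\in\Z^2:\|k\|_2\le R\}$ with $R$ large. This pencil is admissible for the disc of radius $2R$. It has $N\asymp R^2$, $c_{A,B}=O(1)$, and $L=O(\log N)$. Since $A$ contains a square of side comparable to $R$, \cite[Proposition~4.3]{LLY} gives $\mu_1=O(1)$ whenever the periodic distances between scatterers are at least $C/(R\min_i\Delta q_i)$. Therefore
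\[
 O\big(s\log(2s)\log N\big)
\]
random samples recover all such scenes with at most $s$ scatterers.

On the other hand, each vertex $\alpha$ of the convex hull of $A$ has $w(2\alpha)=1$, and the number of vertices is of order $R^{2/3}$ \cite{BB}. Taking $\tens M=\tens I$ in the definition gives $\Gamma_{A,B}\ge cN^{1/3}$. Thus \eqref{eq:LLY} asks for at least $csN^{1/3}\log^2N$ samples.

\emph{(iii) Crossed segments.} Let $A=\{0,\dots,n-1\}\times\{0\}$ and $B=\{0\}\times\{0,\dots,n-1\}$. Then $\Gamma_{A,B}=c_{A,B}=n$, and no $p\le1$ satisfies \eqref{eq:LLY} for large $n$. Theorem~\ref{thm:exact} gives uniform recovery from $O(\mu_1sn\log^2n)$ of the $n^2$ coefficients.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

Fiber geometry does not have to enter the sample complexity of Hankel completion, even when one sampling set must serve all scenes. The worst-case order for Bernoulli sampling is $K\log(2K)L$. In particular, fixed receiver layouts of this size exist for every pencil, although the proof does not construct them explicitly.

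The pencils in Theorem~\ref{thm:sharp} are lacunary. We have not shown that the factor $\log(2K)$ is necessary for discs or rectangles, and we do not claim that it is necessary for a single fixed scene.

\section*{Declaration on the use of artificial intelligence}
This manuscript, including its proofs, was produced by an AI system. It reports no numerical experiments.

\appendix
\section{Proofs}

Regard $A\times B$ as the edge set of the complete bipartite graph on the disjoint union $\calV=A\sqcup B$. For an edge $e=(\alpha,\beta)$, write $k(e)=\alpha+\beta$. Each fiber $F_k$ is a matching in this graph.

Let $\|\cdot\|_{1,2}$ be the norm dual to $\|\cdot\|_{\infty,2}$. Its unit ball is the convex hull of the matrices $\vect e_\alpha\vect b^*$ and $\vect a\vect e_\beta^*$ with unit vectors $\vect a,\vect b$.

For a scene, let $\tens U\tens\Sigma\tens V^*$ be a compact SVD of its Hankel matrix, and set
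\[
 \nu=\frac{\mu_1s}{n},\qquad
 \calP_{T^\perp}\tens M=(\tens I-\tens U\tens U^*)\tens M(\tens I-\tens V\tens V^*),\qquad
 \calP_T\tens M=\tens M-\calP_{T^\perp}\tens M .
\]
We attach to the scene the norm
\begin{equation}\label{eq:sharpnorm}
 \|\tens M\|_\sharp=\min_{\tens M=\tens M_0+\tens Y\tens V^*+\tens U\tens Y'^*}
 \Big\{\|\tens M_0\|_*+\sqrt\nu\sum_{\alpha\in A}\|\vect e_\alpha^*\tens Y\|_2
 +\sqrt\nu\sum_{\beta\in B}\|\vect e_\beta^*\tens Y'\|_2\Big\}.
\end{equation}

\subsection{Technical lemmas}\label{sec:lemmas}

The four lemmas below are proved in Section~\ref{sec:lemmaproofs}. The first two imply the recovery theorems, and the last two serve to prove the second.

\begin{lemma}\label{lem:basic}
Every scene has the following properties.
\begin{enumerate}
\item[(a)] We have $\tens U=\tens V_A\tens C_A$ and $\tens V=\overline{\tens V_B}\tens C_B$ with $\|\tens C_A\|_2,\|\tens C_B\|_2\le\sqrt{\nu/s}$. All rows of $\tens U$ and $\tens V$ have norm at most $\sqrt\nu$.
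\item[(b)] For every $\tens M$, we have $\|\calP_T\tens M\|_\sharp\le2\sqrt\nu\|\tens M\|_{1,2}$ and $|\inner{\tens U\tens V^*}{\tens M}|\le\sqrt\nu\|\tens M\|_{1,2}$.
\item[(c)] If $\|\tens M\|_\sharp\le1$ and $(\tens M_0,\tens Y,\tens Y')$ attains \eqref{eq:sharpnorm}, there is $\xi\in[0,1]^{\calV}$ with
\[
 \sum_{v\in\calV}\xi_v\le1,\quad |M_{\alpha,\beta}|\le\xi_\alpha+\xi_\beta,\quad
 \sqrt\nu\|\vect e_\alpha^*\tens Y\|_2\le\xi_\alpha,\quad
 \sqrt\nu\|\vect e_\beta^*\tens Y'\|_2\le\xi_\beta .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:width}
There is a numerical constant $C_*\ge1$ with the following property. Let Assumption~\ref{ass:sampling} hold, and let $J\ge1$ be an integer. With probability at least $1-N^{-10}$, for all scenes in $\calF$ and all $\vect h\in\C^S$,
\[
 \|\calH(\vect h)\|_{1,2}\le\frac{C_*n}{\sqrt p}\|\calP_\Omega\vect h\|_2
 +C_*\Big(\frac N{2^J}+\frac{JL}p\Big)^{1/2}\|\calH(\vect h)\|_\sharp .
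\]
\end{lemma}

The next lemma is a trace-exponential inequality in which the variance charged to one end of an edge can be reduced at the expense of the other end.

\begin{lemma}\label{lem:trace}
Let $\tens X$ be real symmetric. Let $\vect a_1,\vect b_1,\vect a_2,\vect b_2,\dots$ be finitely many nonzero, pairwise orthogonal real vectors, and let $z_i\in\R$ and $d_i\ge1$. If
\[
 \tens Z=\sum_iz_i(\vect a_i\vect b_i^T+\vect b_i\vect a_i^T),\qquad
 \tens R\succeq4\sum_iz_i^2\Big(\frac{\|\vect b_i\|_2^2}{d_i}\vect a_i\vect a_i^T
 +\ee^{d_i}\|\vect a_i\|_2^2\,\vect b_i\vect b_i^T\Big),
\]
then $\tr\exp(\tens X+\tens Z-\tens R)+\tr\exp(\tens X-\tens Z-\tens R)\le2\tr\exp\tens X$.
\end{lemma}

The last lemma needs a construction. A \emph{word} is a finite, possibly empty, sequence $\sigma=((k_1,j_1),(k_2,j_2),\dots)$ with distinct $k_i\in S$ and integers $j_i\ge1$. Its length is $|\sigma|$, and $k\notin\sigma$ means that $k\in S$ differs from every $k_i$.

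Each word determines vertex weights $(m_v)_{v\in\calV}$. For the empty word, $m_\alpha=1/|A|$ on $A$ and $m_\beta=1/|B|$ on $B$. Given the weights of $\sigma$ and a letter $(k,j)$ with $k\notin\sigma$, define for $e=(\alpha,\beta)\in F_k$ and $\theta>0$
\begin{equation}\label{eq:step}
 m_e=\max\{m_\alpha,m_\beta\},\quad
 \ell_e=\sqrt{m_e^2+\frac{\theta^2}L},\quad
 z_e=\frac\theta{\ell_e+m_e},\quad
 g_e=\theta z_e=L(\ell_e-m_e).
\end{equation}
As a function of $\theta$, each $g_e$ increases continuously from $0$ to $\infty$. Let $\theta=\theta(\sigma,k,j)$ be the unique value for which
\begin{equation}\label{eq:theta}
 \sum_{e\in F_k}g_e=2^{-j}.
\end{equation}
Appending $(k,j)$ to $\sigma$ raises the weights of both endpoints of each $e\in F_k$ by $g_e/L$. Weights therefore never decrease, and
\begin{equation}\label{eq:mass}
 \sum_{v\in\calV}m_v=2+\frac{2g(\sigma)}L,\qquad\text{where } g(\sigma)=\sum_i2^{-j_i}.
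\end{equation}

A \emph{rule} assigns a sign $\eta(\sigma,k,j)\in\{\pm1\}$ to each such triple. The sign $-1$ is the guess that coefficient $k$ is large, and $+1$ is the guess that it is small. For $\vect f\in[0,\infty)^S$, call $k\notin\sigma$ a \emph{mistake at $(\sigma,j)$} if, with $\theta=\theta(\sigma,k,j)$,
\[
 \eta(\sigma,k,j)=+1\text{ and }f_k\ge2\theta,\qquad\text{or}\qquad
 \eta(\sigma,k,j)=-1\text{ and }f_k\le\theta .
\]
A word is a \emph{mistake word} for $\vect f$ if each $k_i$ is a mistake at $(\sigma',j_i)$, where $\sigma'$ consists of the first $i-1$ letters.

\begin{lemma}\label{lem:budget}
There is a rule, independent of the scene and of $\Omega$, with the following property. Suppose that $\|\calH(\vect h)\|_\sharp\le1$ for some scene in $\calF$, and put $f_k=\max\{\re h_k,0\}$. Then every mistake word $\sigma$ for $\vect f$ satisfies $g(\sigma)\le CL$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:norming}}
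\begin{proof}
The first claim is immediate. For the second, view the sum in \eqref{eq:norming} as a trigonometric polynomial $P$ in the variables $\phi_i=\Delta q_it_i$. After multiplication by a character, it has degree at most $D$ in each variable. Bernstein's inequality gives $\|\partial_iP\|_\infty\le D\|P\|_\infty$. Take the uniform $13D\times13D$ grid on the torus. Moving from a maximum point of $|P|$ to a nearest grid point changes $P$ by at most $(2\pi/13)\|P\|_\infty\le\frac12\|P\|_\infty$, which proves \eqref{eq:norming}. Finally, $N\le(D+1)^2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:stable}}
\begin{proof}
Take $J=\lceil\log_2(72C_*^2K)\rceil$, so that $J\le C\log(2K)$. If $C_1$ is large enough, \eqref{eq:rate} gives
\[
 \Lambda:=C_*\Big(\frac N{2^J}+\frac{JL}p\Big)^{1/2}\le\frac16\sqrt{\frac NK}.
\]
We work on the event of Lemma~\ref{lem:width}. Let $\vect x^0,\vect r,\vect y,\widehat{\vect x}$ be as in Theorem~\ref{thm:stable}, and use the norm $\|\cdot\|_\sharp$ of $\vect x^0$. Since $\nu\le K/N$, we have $\Lambda\sqrt\nu\le1/6$. Put $\vect h=\widehat{\vect x}-\vect x$, $\tens H=\calH(\vect h)$, and $b=\|\calH(\vect r)\|_*$.

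The vector $\vect x$ is feasible. Hence $\|\calP_\Omega\vect h\|_2\le2\varepsilon$ and
\[
 \|\calH(\vect x^0)+\tens H\|_*\le\|\calH(\widehat{\vect x})\|_*+b
 \le\|\calH(\vect x)\|_*+b\le\|\calH(\vect x^0)\|_*+2b .
\]
By the subgradient inequality for the nuclear norm, the left side is at least
\[
 \|\calH(\vect x^0)\|_*+\re\inner{\tens U\tens V^*}{\tens H}+\|\calP_{T^\perp}\tens H\|_* .
\]
Both parts of Lemma~\ref{lem:basic}(b) now give
\[
 \|\tens H\|_\sharp\le\|\calP_T\tens H\|_\sharp+\|\calP_{T^\perp}\tens H\|_*
 \le3\sqrt\nu\|\tens H\|_{1,2}+2b .
\]
Insert this into Lemma~\ref{lem:width} and absorb the term $3\Lambda\sqrt\nu\|\tens H\|_{1,2}\le\frac12\|\tens H\|_{1,2}$. The result is
\begin{equation}\label{eq:twonorms}
 \|\tens H\|_{1,2}\le\frac{4C_*n\varepsilon}{\sqrt p}+4\Lambda b,\qquad
 \|\tens H\|_\sharp\le12C_*\sqrt{\frac{\mu_1sn}p}\,\varepsilon+4b .
\end{equation}
Minimizers exist because the objective is a norm. If $\varepsilon=b=0$, then \eqref{eq:twonorms} forces $\vect h=0$, which proves Theorem~\ref{thm:exact}.

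For a unit vector $\vect u\in\C^S$, we have $\|\calH(\vect u)\|_{\infty,2}\le1$ and $\inner{\calH(\vect u)}{\tens H}=\sum_k\overline{u_k}w(k)h_k$. So the left side of \eqref{eq:stable1} is at most $\|\tens H\|_{1,2}$, and \eqref{eq:stable1} follows.

Let $\mathcal A$ be the orthogonal projection onto Hankel matrices, which averages along fibers. Then $\|\mathcal A\tens M_0\|_F\le\|\tens M_0\|_*$. For $\vect a\in\C^s$, Lemma~\ref{lem:basic}(a) gives
\[
 \|\mathcal A(\vect e_\alpha\vect a^*\tens V^*)\|_F^2
 =\sum_{\beta\in B}\frac{|\vect a^*\tens V^*\vect e_\beta|^2}{w(\alpha+\beta)}
 \le\kappa_{A,B}\,\nu\|\vect a\|_2^2,
\]
and the same holds for columns. Applying $\mathcal A$ to an optimal decomposition of $\tens H=\mathcal A\tens H$ yields $\|\tens H\|_F\le\sqrt{\kappa_{A,B}}\|\tens H\|_\sharp$. With \eqref{eq:twonorms}, this proves \eqref{eq:stable2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
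\begin{proof}
Rescale the locations so that $\Delta q_1=\Delta q_2=2\pi$. Let $n=4^r$, let $Q$ be a large even integer, and take
\[
 A=\{0,\dots,n-1\}\times\{0\},\qquad B=\{0\}\times\{Q,Q^2,\dots,Q^n\}.
\]
All fibers are singletons, so every matrix is Hankel, $N=n^2$, and $c_{A,B}=n$. Number the columns by $1,\dots,n$, and let $O$ be the set of observed columns in row $0$. For $Y\subset\{1,\dots,n\}$, put $\tau(Y)=\frac12\sum_{i\in Y}Q^{-i}$. As $Q\to\infty$ through even integers, $\exp(-2\pi\ii Q^i\tau(Y))$ tends to $-1$ for $i\in Y$ and to $1$ otherwise.

\emph{Two families of scenes.} Identify $\{1,\dots,n\}$ with $\mathbb F_2^{2r}$. Let $\calF$ consist of the points
\[
 \vect t_a=\big(a/n,\ \tau(\{i:a\cdot i=1\})\big),\qquad a=1,\dots,n,
\]
where $a\cdot i$ is the inner product over $\mathbb F_2$. For an $r$-dimensional subspace $Y$, place unit amplitudes at the $2^r$ points $\vect t_a$ with $a\in Y^\perp$. This is the first family. For an arbitrary set $Y$ of size $n/2$, place amplitude $1$ at the origin and amplitude $-1$ at $(1/2,\tau(Y))$. This is the second family.

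In both families, $\tens V_A$ has orthogonal columns and $\tens V_B$ tends to a matrix with orthogonal $\pm1$ columns. Row $0$ of the Hankel matrix tends to $2^r\one_Y$ in the first family and to $2\one_Y$ in the second. Erasing a nonzero row of a matrix $\tens M$ subtracts a nonzero positive semidefinite matrix from $\tens M^*\tens M$, so it strictly lowers the nuclear norm.

The families are finite. We can therefore fix $Q$ so large that every member has $\mu_1\le2$, and that setting its entries in $\{0\}\times Y$ to zero strictly lowers its nuclear norm. A member is then not recovered if $Y\cap O=\emptyset$. The two families lie in $\scenes(2N^{3/4},\calF)$ and $\scenes(4\sqrt N,\R^2)$, respectively.

\emph{Part (ii).} If $p\le1/3$, then $|O|\le n/2$ with probability tending to one, and a suitable $Y$ exists.

\emph{Part (i).} We use the second-moment method of \cite{BLLMR}. Here $K\log(2K)L/N\le Cr^22^{-r}$, so a small $c_1$ ensures $p\le r^22^{-r}/10<1/2$. Let $X$ count the $r$-dimensional subspaces disjoint from $O$, and let $Y,Y'$ be independent uniform $r$-dimensional subspaces. The space $Y$ has at most $4\cdot2^{i(r-i)}$ subspaces of dimension $i$, and each lies in $Y'$ with probability at most $2^{-ri}$. Therefore
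\[
 \mathbb P(X=0)\le\frac{\operatorname{Var}X}{(\E X)^2}=\E(1-p)^{-|Y\cap Y'|}-1
 \le4\sum_{i=0}^r2^{-i^2}\big(\exp(2p2^i)-1\big).
\]
For fixed $i$, the summand tends to zero as $r\to\infty$. For $1\le i\le r$, we have $r^22^{-r}\le\frac94i^22^{-i}$, and hence $2p2^i\le\frac9{20}i^2$. Since $\frac9{20}<\log2$, dominated convergence shows that the sum tends to zero.
\end{proof}

\subsection{Proofs of the technical lemmas}\label{sec:lemmaproofs}

\subsubsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
(a) By \eqref{eq:factor}, $\tens U$ has the same range as $\tens V_A$, and $\tens V$ has the same range as $\overline{\tens V_B}$. Since $\tens U$ is an isometry, $\|\tens C_A\|_2^2\le1/\lambda_{\min}(\tens V_A^*\tens V_A)\le\mu_1/n$. The same argument applies to $\tens C_B$. The rows of $\tens V_A$ and $\tens V_B$ have norm $\sqrt s$, which gives the last claim, as in \cite[Lemma~A.1]{LLY}.

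(b) The second bound follows from $\|\tens U\tens V^*\|_{\infty,2}\le\sqrt\nu$. For the first, convexity and symmetry reduce the claim to $\tens M=\vect e_\alpha\vect b^*$ with $\|\vect b\|_2=1$. In that case
\[
 \calP_T\tens M=\tens U\tens U^*\vect e_\alpha\vect b^*(\tens I-\tens V\tens V^*)
 +(\vect e_\alpha\vect b^*\tens V)\tens V^* .
\]
Use the first term as $\tens M_0$ and the second as $\tens Y\tens V^*$. Each contributes at most $\sqrt\nu$ to \eqref{eq:sharpnorm}.

(c) Write $\tens M_0=\tens P\tens Q^*$ with $\|\tens P\|_F^2=\|\tens Q\|_F^2=\|\tens M_0\|_*$, and set
\[
 \xi_\alpha=\tfrac12\|\vect e_\alpha^*\tens P\|_2^2+\sqrt\nu\|\vect e_\alpha^*\tens Y\|_2,\qquad
 \xi_\beta=\tfrac12\|\vect e_\beta^*\tens Q\|_2^2+\sqrt\nu\|\vect e_\beta^*\tens Y'\|_2 .
\]
These numbers sum to $\|\tens M\|_\sharp$. The entrywise bound follows from Cauchy--Schwarz and (a).
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:trace}}
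\begin{proof}
For a positive definite matrix $\rho$, the formula
\[
 \|\tens Y\|_\rho^2=\int_0^1\tr(\rho^u\tens Y\rho^{1-u}\tens Y^T)\,\mathrm du
\]
defines a Hilbert norm on real matrices that is invariant under transposition. With $\tens Y=\sum_iz_i\vect a_i\vect b_i^T$, we thus have $\|\tens Z\|_\rho^2\le4\|\tens Y\|_\rho^2$.

Lieb's theorem \cite{Lieb} states that $\Phi_u(\rho,\rho')=\tr(\rho^u\tens Y\rho'^{\,1-u}\tens Y^T)$ is jointly concave on positive definite pairs for $0\le u\le1$. Choose independent uniform signs, one for each $i$. Let $\tens O$ multiply each $\vect a_i$ by its sign and fix the orthogonal complement of the $\vect a_i$. Let $\tens O'$ act in the same way on the $\vect b_i$, with the same signs. Since $\tens O\tens Y\tens O'=\tens Y$,
\[
 \Phi_u(\rho,\rho)=\E\,\Phi_u(\tens O\rho\tens O,\tens O'\rho\tens O')
 \le\Phi_u(\E\,\tens O\rho\tens O,\ \E\,\tens O'\rho\tens O').
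\]
The vector $\vect a_i$ is an eigenvector of $\E\,\tens O\rho\tens O$ with eigenvalue $\vect a_i^T\rho\vect a_i/\|\vect a_i\|_2^2$, and similarly for $\vect b_i$. Hence the right side equals $\sum_iz_i^2x_i^uy_i^{1-u}$, where
\[
 x_i=\|\vect b_i\|_2^2\,\vect a_i^T\rho\vect a_i,\qquad
 y_i=\|\vect a_i\|_2^2\,\vect b_i^T\rho\vect b_i .
\]
For $x,y>0$ and $d\ge1$, we have $\int_0^1x^uy^{1-u}\,\mathrm du\le x/d+\ee^dy$. Indeed, if $x\le\ee^dy$, the integrand is at most $\ee^dy$. Otherwise the integral is $(x-y)/\log(x/y)\le x/d$. We conclude that
\begin{equation}\label{eq:bkm}
 \|\tens Z\|_\rho^2\le\tr(\rho\tens R)\qquad\text{for every }\rho\succ0 .
\end{equation}

Now let $\rho(x,u)=\exp(\tens X+x\tens Z-u\tens R)$ and $\varphi=\tr\rho$. Duhamel's formula gives $\partial_x^2\varphi=\|\tens Z\|_\rho^2$ and $\partial_u\varphi=-\tr(\rho\tens R)$. For a standard Gaussian variable $G$, integration by parts and \eqref{eq:bkm} give
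\[
 \frac{\mathrm d}{\mathrm du}\E\,\varphi(\sqrt{2u}\,G,u)
 =\E\,(\partial_x^2\varphi+\partial_u\varphi)(\sqrt{2u}\,G,u)\le0 .
\]
This is justified because $\varphi$ and its derivatives grow at most exponentially in $x$. Thus $\E\,\varphi(\sqrt2G,1)\le\tr\exp\tens X$. The even part of $\varphi(\cdot,1)$ is convex, and hence nondecreasing on $[0,\infty)$. Since $\E|\sqrt2G|=2/\sqrt\pi>1$, Jensen's inequality gives $\frac12[\varphi(1,1)+\varphi(-1,1)]\le\E\,\varphi(\sqrt2G,1)$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:budget}}
\begin{proof}
The mistakes define a signed matrix that correlates strongly with $\calH(\vect h)$. We shall discard the edges that arrived while an endpoint was far below its final weight. This loses little correlation and leaves a matrix of norm $O(L)$. The rule does not know the final weights, so its potential has one coordinate for each possible final weight of each vertex.

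\emph{Step 1: the rule.} For a word $\sigma$, sums over $e$ run over the edges of $\bigcup_iF_{k_i}$. Each such edge is processed exactly once, and $\ell_e,z_e,g_e$ denote the values \eqref{eq:step} at that time. Let $m_{e,v}$ be the weight of the endpoint $v$ immediately afterwards. Then
\begin{equation}\label{eq:edgefacts}
 \max_{v\in e}m_{e,v}=\ell_e,\qquad z_e^2\le g_e/\ell_e .
\end{equation}
A word has at most $N$ letters, and each raises a weight by at most $1/2$. So all weights lie in $[1/N,N]$.

Let $\DD$ be the set of integer powers of two in $[1/N,64N]$; then $|\DD|\le5N$. Let $\lambda_e\in\DD$ be the largest power of two not exceeding $64\ell_e$. For $v\in e$, let $\vect a_{e,v}\in\R^{\calV\times\DD}$ be the indicator vector of $\{v\}\times(\DD\cap[m_{e,v},\lambda_e])$. It satisfies
\begin{equation}\label{eq:window}
 1\le\|\vect a_{e,v}\|_2^2\le7+\log_2(\ell_e/m_{e,v}).
\end{equation}

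Suppose that the letters of $\sigma$ have received signs, and let $\eta_e$ be the sign of the letter that contains $e=(\alpha,\beta)$. Consider the following pairs $(\tens X,\tens R)$ of symmetric matrices or scalars.
\begin{enumerate}
\item[(P1)] On $\R^{\calV\times\DD}$,
\[
 \tens X=\sum_e\eta_ez_e(\vect a_{e,\alpha}\vect a_{e,\beta}^T+\vect a_{e,\beta}\vect a_{e,\alpha}^T),\qquad
 \tens R=80\sum_e\sum_{v\in e}z_e^2\sqrt{\frac{\ell_e}{m_{e,v}}}\,\vect a_{e,v}\vect a_{e,v}^T .
\]
\item[(P2)] For each $\lambda\in\DD$, on $\R^{\calV}$,
\[
 \tens X=\sum_{e:\lambda_e=\lambda}\eta_ez_e(\vect e_\alpha\vect e_\beta^T+\vect e_\beta\vect e_\alpha^T),\qquad
 \tens R=11\sum_{e:\lambda_e=\lambda}\sum_{v\in e}z_e^2\,\vect e_v\vect e_v^T .
\]
\item[(P3)] For each $v\in\calV$, $\lambda\in\DD$, $\vect t\in\calN$, and $\gamma\in\{\pm1,\pm\ii\}$,
\[
 X=\sum_{e\ni v:\lambda_e\ge\lambda}\eta_ez_e\re\big(\gamma\chi_{\vect t}(k(e))\big),\qquad
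 R=\frac12\sum_{e\ni v:\lambda_e\ge\lambda}z_e^2 .
\]
\item[(P4)] $X=-\frac18\sum_e\eta_eg_e$ and $R=\frac1{128}\sum_eg_e$.
\end{enumerate}
Let $\Psi$ be the sum of $\tr\exp(\tens X-\tens R)$ over all these pairs. For the empty word,
\[
 \Psi=|\calV||\DD|(2+4|\calN|)+1\le70N^2|\calN|\le\ee^{4L}.
\]

We claim that, when a letter is appended, the average of each term of $\Psi$ over the two choices of the new sign is at most its previous value. For (P1), the new vectors $\vect a_{e,v}$ are pairwise orthogonal because a fiber is a matching. For each new edge, let $\vect a$ be the vector of an endpoint of weight $\ell_e$, and let $\vect b$ be the vector of the other endpoint $v$. Put $d=1+\frac12\log(\ell_e/m_{e,v})$. By \eqref{eq:window},
\[
 4\|\vect b\|_2^2/d\le28,\qquad
 4\ee^d\|\vect a\|_2^2\le28\ee\sqrt{\ell_e/m_{e,v}}\le80\sqrt{\ell_e/m_{e,v}},
\]
so Lemma~\ref{lem:trace} applies. For (P2), it applies with $d=1$. For (P3), at most one new edge contains $v$, and we use $\cosh x\le\ee^{x^2/2}$. For (P4), we use the same inequality, \eqref{eq:theta}, and $4^{-j}\le2^{-j}$. This proves the claim.

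Define the rule recursively: $\eta(\sigma,k,j)=+1$ if appending $(k,j)$ with this sign does not increase $\Psi$, and $\eta(\sigma,k,j)=-1$ otherwise. By the claim, $\Psi\le\ee^{4L}$ for every word. Hence every pair above satisfies
\begin{equation}\label{eq:monitor}
 \tens X\preceq\tens R+4L\,\tens I .
\end{equation}

\emph{Step 2: the retained edges.} Fix a scene, a vector $\vect h$, and a mistake word $\sigma$ as in the statement. Put $\tens H=\calH(\vect h)$ and $g=g(\sigma)=\sum_eg_e$. Take $\tens H=\tens H_0+\tens Y\tens V^*+\tens U\tens Y'^*$ and $\xi$ from Lemma~\ref{lem:basic}(c). Let $m_v$ be the weights of $\sigma$, and let $\widehat m_v\in\DD$ be the smallest power of two that is at least $m_v+\xi_v$. By \eqref{eq:mass},
\begin{equation}\label{eq:M}
 2\le M:=\sum_v\widehat m_v\le6+4g/L .
\end{equation}

Say that $e$ is \emph{retained at} $v\in e$ if $\widehat m_v\le\lambda_e$, or equivalently if $\widehat m_v\le64\ell_e$. Since $\widehat m_v\ge m_{e,v}$, this happens exactly when the coordinate $(v,\widehat m_v)$ of $\vect a_{e,v}$ equals one. An edge is \emph{retained} if it is retained at both endpoints.

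For every vertex $v$ and every $x>0$,
\begin{equation}\label{eq:load0}
 \sum_{e\ni v:\ell_e\le x}g_e\le Lx,
\end{equation}
because the weight of $v$ is at most $x$ just after the last edge in the sum. If $\lambda_e=\lambda$, then $\lambda/64\le\ell_e<\lambda/32$. So \eqref{eq:edgefacts} and \eqref{eq:load0} give
\begin{equation}\label{eq:load1}
 \sum_{e\ni v:\lambda_e=\lambda}z_e^2\le2L .
\end{equation}
The edge $e$ raises the weight of $v$ from $m_{e,v}-g_e/L$ to $m_{e,v}$. Comparison with an integral therefore gives
\begin{equation}\label{eq:load2}
 \sum_{e\text{ retained at }v}z_e^2\sqrt{\frac{\ell_e}{m_{e,v}}}
 \le\frac8{\sqrt{\widehat m_v}}\sum_{e\ni v}\frac{g_e}{\sqrt{m_{e,v}}}
 \le\frac{8L}{\sqrt{\widehat m_v}}\int_0^{m_v}\frac{\mathrm dx}{\sqrt x}\le16L .
\end{equation}

\emph{Step 3: an upper bound for the correlation.} Define real $A\times B$ matrices with entries $\eta_ez_e$ on the following edges and zeros elsewhere: $\tens W$ on the retained edges, $\tens W_A$ on the edges retained at their endpoint in $A$, and $\tens W_\lambda$ on the edges with $\lambda_e=\lambda$.

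Restrict \eqref{eq:monitor} for (P1) to the coordinates $(v,\widehat m_v)$, $v\in\calV$. Then $\tens X$ becomes the symmetric dilation of $\tens W$, whose largest eigenvalue is $\|\tens W\|_2$. The matrix $\tens R$ becomes diagonal, with entries at most $1280L$ by \eqref{eq:load2}. Treating (P2) in the same way with \eqref{eq:load1}, we obtain
\begin{equation}\label{eq:opnorms}
 \|\tens W\|_2\le1284L,\qquad\|\tens W_\lambda\|_2\le26L .
\end{equation}
In particular, $|\inner{\tens W}{\tens H_0}|\le1284L$.

Next use (P3) with $v=\alpha$ and $\lambda=\widehat m_\alpha$. Here $R\le8L$ by \eqref{eq:load2}. The four values of $\gamma$ and the norming property \eqref{eq:norming} give
\[
 \Big|\sum_{\beta\in B}[\tens W_A]_{\alpha,\beta}\,\chi_{\vect t}(\alpha+\beta)\Big|
 \le2\sqrt2\cdot12L\le34L\qquad(\vect t\in\calF).
\]
Since $\chi_{\vect t}(\alpha+\beta)=\chi_{\vect t}(\alpha)\chi_{\vect t}(\beta)$ and $\tens W_A$ is real, every entry of $\tens W_A\overline{\tens V_B}$ has modulus at most $34L$. By Lemma~\ref{lem:basic}(a), every row of $\tens W_A\tens V$ has norm at most $34L\sqrt\nu$. Consequently,
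\[
 |\inner{\tens W_A}{\tens Y\tens V^*}|=|\inner{\tens W_A\tens V}{\tens Y}|
 \le34L\sum_\alpha\xi_\alpha\le34L .
\]

To pass from $\tens W_A$ to $\tens W$, let $\tens\Pi_\lambda$ and $\tens\Pi'_\lambda$ be the coordinate projections onto $\{\alpha:\widehat m_\alpha\le\lambda\}$ and $\{\beta:\widehat m_\beta>\lambda\}$. Then $\tens W_A-\tens W=\sum_\lambda\tens\Pi_\lambda\tens W_\lambda\tens\Pi'_\lambda$. By \eqref{eq:opnorms}, Lemma~\ref{lem:basic}, and Cauchy--Schwarz,
\begin{align*}
 |\inner{\tens W_A-\tens W}{\tens Y\tens V^*}|
 &\le26L\sum_{\lambda\in\DD}\|\tens\Pi_\lambda\tens Y\|_F\|\tens\Pi'_\lambda\tens V\|_F\\
 &\le26L\Big(\sum_{\lambda\in\DD}\frac1\lambda\sum_{\alpha:\widehat m_\alpha\le\lambda}\xi_\alpha^2\Big)^{1/2}
 \Big(\sum_{\lambda\in\DD}\lambda\,\#\{\beta:\widehat m_\beta>\lambda\}\Big)^{1/2}\\
 &\le26L\Big(\sum_\alpha\frac{2\xi_\alpha^2}{\widehat m_\alpha}\Big)^{1/2}
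 \Big(\sum_\beta\widehat m_\beta\Big)^{1/2}\le26L\sqrt{2M}.
\end{align*}
The last step uses $\xi_\alpha\le\widehat m_\alpha$. The term $\tens U\tens Y'^*$ is handled by exchanging the roles of $A$ and $B$. Altogether,
\begin{equation}\label{eq:upper}
 |\inner{\tens W}{\tens H}|\le CL\sqrt M .
\end{equation}

\emph{Step 4: a lower bound for the correlation.} Let $g_\pm$ be the sum of $g_e$ over the edges with $\eta_e=\pm1$. Every letter is a mistake, so $\eta_ez_e\re h_{k(e)}$ is at least $2g_e$ when $\eta_e=1$ and at least $-g_e$ when $\eta_e=-1$. An edge not retained at $v$ has $\ell_e<\widehat m_v/64$. By \eqref{eq:load0}, the sum of $g_e$ over all edges that are not retained is at most $LM/64$. Finally, \eqref{eq:monitor} for (P4) gives $g_--g_+\le g/16+32L$. Using \eqref{eq:M}, we find
\[
 \re\inner{\tens W}{\tens H}\ge2g_+-g_--\frac{LM}{32}
 =\frac g2-\frac32(g_--g_+)-\frac{LM}{32}\ge\frac g4-49L .
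\]
Comparison with \eqref{eq:upper} gives $g/L\le196+C\sqrt{6+4g/L}$, and therefore $g\le CL$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:width}}
\begin{proof}
Use the rule of Lemma~\ref{lem:budget}, and consider only words with all $j_i\le J$.

\emph{Step 1: the event.} For a word $\sigma$ and $1\le j\le J$, define the deterministic quantities
\[
 G(\sigma,j)=\{k\notin\sigma:\eta(\sigma,k,j)=-1\},\qquad u(\sigma)=3J(|\sigma|+1)+10L .
\]
Call $(\sigma,j)$ \emph{exceptional} if $|G(\sigma,j)\cap\Omega|<\frac p2|G(\sigma,j)|-u(\sigma)$. Every fixed set $G$ satisfies $\E\,\ee^{-|G\cap\Omega|}\le\ee^{-p|G|/2}$, so this event has probability at most $\ee^{-u(\sigma)}$. It depends only on the $\zeta_k$ with $k\notin\sigma$. Put
\[
 \pi(k)=\frac{1+\zeta_k/p}N,\qquad
 \Xi=\sum_{(\sigma,j)\text{ exceptional}}\ \prod_{i=1}^{|\sigma|}2^J\pi(k_i).
\]
The indices in a word are distinct, $\E\pi(k)=2/N$, and there are at most $(NJ)^l$ words of length $l$. By independence and $2J\le2^J$,
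\[
 \E\,\Xi\le J\sum_{l\ge0}(2J2^J)^l\,\ee^{-3J(l+1)-10L}\le\ee^{-10L}\le N^{-10}.
\]
Thus $\Xi<1$ with probability at least $1-N^{-10}$. This event involves neither the scene nor $\vect h$. Fix an $\Omega$ for which it holds.

\emph{Step 2: encoding a vector.} Fix a scene and $\vect h\ne0$. By homogeneity, assume $\|\calH(\vect h)\|_\sharp=1$. Put $f_k=\max\{\re h_k,0\}$.

Starting from the empty word, run the following auxiliary random procedure for $j=1,\dots,J$ in turn. Let $\calM$ be the set of mistakes at $(\sigma,j)$, where $\sigma$ is the current word. If $\pi(\calM)=\sum_{k\in\calM}\pi(k)\ge2^{-J}$, draw $k\in\calM$ with probability $\pi(k)/\pi(\calM)$, append $(k,j)$, and repeat. Otherwise end stage $j$, and denote the current word and mistake set by $\sigma_j$ and $\calM_j$. The procedure stops after at most $N$ draws.

The probability that $\sigma_j$ equals a given word is at most $\prod_i2^J\pi(k_i)$. Hence the probability that some $(\sigma_j,j)$ is exceptional is at most $\Xi<1$. Fix a run in which none is exceptional. The stopping condition gives
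\begin{equation}\label{eq:stop}
 |\calM_j|+p^{-1}|\calM_j\cap\Omega|<2^{-J}N .
\end{equation}
The word $\sigma_J$ is a mistake word, and its $i$th letter belongs to $\sigma_j$ exactly when $j\ge j_i$. Lemma~\ref{lem:budget} therefore bounds all stages together:
\begin{equation}\label{eq:shared}
 \sum_{j=1}^J2^{-j}|\sigma_j|\le2g(\sigma_J)\le CL .
\end{equation}

\emph{Step 3: counting large coefficients.} Let $\xi$ be given by Lemma~\ref{lem:basic}(c) for $\calH(\vect h)$, and let $\overline m_v$ be $\xi_v$ plus the weight of $v$ for $\sigma_J$. By \eqref{eq:mass} and Lemma~\ref{lem:budget}, $\sum_v\overline m_v\le C$. Define
\[
 q_k=\sum_{(\alpha,\beta)\in F_k}\frac{f_k^2}{\overline m_\alpha+\overline m_\beta}.
\]
Since $f_k\le\xi_\alpha+\xi_\beta$ on the matching $F_k$, we have $q_k\le\sum_v\xi_v\le1$.

Fix $j$ and $k\notin\sigma_j$, and evaluate \eqref{eq:step} with the weights of $\sigma_j$ and $\theta=\theta(\sigma_j,k,j)$. Then $\overline m_\alpha+\overline m_\beta\ge m_e+f_k$. Since $L\ge1$ and $m_e\ge1/n$, we also have $\theta^2/(2m_e+\theta)\le g_e\le n\theta^2$. The function $x\mapsto x^2/(m_e+x)$ is increasing on $[0,\infty)$, so \eqref{eq:theta} yields
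\begin{align}
 f_k<2\theta&\quad\Longrightarrow\quad q_k\le\sum_{e\in F_k}\frac{4\theta^2}{m_e+2\theta}\le8\cdot2^{-j},\label{eq:small}\\
 f_k>\theta&\quad\Longrightarrow\quad n^2f_k^2>w(k)\,n\theta^2\ge2^{-j}.\label{eq:large}
\end{align}

Put
\[
 E_j=\{k\in S:q_k>8\cdot2^{-j}\},\qquad
 O_j=\{k\in\Omega:n^2f_k^2>2^{-j}\},\qquad G_j=G(\sigma_j,j).
\]
By \eqref{eq:small}, an index in $E_j$ occurs in $\sigma_j$ or lies in $G_j\cup\calM_j$. By \eqref{eq:large}, $G_j\cap\Omega\subset O_j\cup(\calM_j\cap\Omega)$. Since $(\sigma_j,j)$ is not exceptional, $|G_j|\le\frac2p(|G_j\cap\Omega|+u(\sigma_j))$. Combining these facts with \eqref{eq:stop} gives
\[
 |E_j|\le\frac{2N}{2^J}+\frac{2|O_j|+7J|\sigma_j|+6J+20L}{p}.
\]
Because $q_k\le1$, we have $q_k\le8\cdot2^{-J}+16\sum_{j=1}^J2^{-j}\one_{E_j}(k)$. Moreover, $\sum_j2^{-j}|O_j|\le2n^2\|\calP_\Omega\vect h\|_2^2$. Summing over $k$ and using \eqref{eq:shared}, we obtain
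\begin{equation}\label{eq:energy}
 \sum_{k\in S}q_k\le C\Big(\frac{n^2}p\|\calP_\Omega\vect h\|_2^2+\frac N{2^J}+\frac{JL}p\Big).
\end{equation}

\emph{Step 4: conclusion.} If $\|\tens Z\|_{\infty,2}\le1$, then Cauchy--Schwarz gives
\[
 |\inner{\tens Z}{\calH(\vect f)}|^2
 \le\Big(\sum_{\alpha,\beta}(\overline m_\alpha+\overline m_\beta)|Z_{\alpha,\beta}|^2\Big)\sum_kq_k
 \le\Big(\sum_v\overline m_v\Big)\sum_kq_k\le C\sum_kq_k .
\]
So $\|\calH(\vect f)\|_{1,2}^2$ is at most a constant times the right side of \eqref{eq:energy}. The same argument applies to $\gamma\vect h$ for each $\gamma\in\{\pm1,\pm\ii\}$. Since $h_k=\sum_\gamma\overline\gamma\max\{\re(\gamma h_k),0\}$, the triangle inequality completes the proof.
\end{proof}

\end{document}
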